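# A Short Proof of the Regret and Fit Bounds for Online Resource Allocation with Machine Variability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A job with a concave utility and a limited budget must choose, slot by slot, among machines whose speeds are random and unknown. Xu, Liu, Lau, Zeng, Guo and Liu designed a primal-dual bandit scheduler for this task and bounded its regret and its budget violation. We give a short, self-contained proof of their theorem for the same algorithm and the same parameters. The scheduler performs a Chambolle–Pock iteration, so its two updates combine into one inequality in a suitable inner product. Summing this inequality bounds the regret. Evaluating it once, at the iterate of largest norm, bounds the spending. No Lyapunov-drift lemma or specialized confidence bound is needed, and all constants are explicit.**

***Index Terms*—Multi-armed bandit, long-term constraints, primal-dual method, regret bound.**

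## I. Introduction

Many jobs in a computing cluster, such as the training of a model, are useful even when only partly executed. The machines that serve them differ in price, and their speeds fluctuate. A scheduler must therefore learn which machines are worth their price while it spends the job's budget.

Xu *et al.* [1] treat each machine as an arm of a bandit. Their algorithm, OPS, combines upper confidence estimates, a primal-dual gradient step and random rounding. Their main result [1, Theorem 2] concerns $T$ slots and a budget $B$. It states that, with probability $1-\delta$, the regret is of order $\sqrt{T\ln(T/\delta)}$ and the overspending, called the fit, is of order $\sqrt B$.

The optimization part of their proof follows the virtual-queue method of Yu and Neely [2]. It establishes several properties of an auxiliary queue, derives a drift inequality, and bounds the queue by contradiction at a first crossing time. A second computation then handles the regret and the products of consecutive constraint values that arise in it. The statistical part imports two confidence lemmas from the literature on bandits with knapsacks.

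Most of this can be avoided because the budget constraint is affine. This paper makes the following contributions:

- After discussing earlier work in Section II and fixing the model in Section III, we replace the whole queue analysis in Section IV by one inequality, which is the sum of the optimality conditions of the two updates. Both the budget bound and the regret bound are read off from it.
- In the same section, we carry out the bandit analysis using only the Chernoff and Hoeffding bounds. This gives probability $1-\delta$ for the exact exploration parameter of [1], where the original argument leaves an unspecified constant in the exponent. Before concluding in Section V, we also cover runs that exhaust the budget early.

## II. Related Work

Online convex optimization [3] was extended to long-term constraints in [4]. The closest predecessor of [1] is [2], which obtains $O(\sqrt T)$ regret and $O(1)$ violation by a drift analysis of the same queue. That analysis is carried to non-Euclidean norms in [5]. From [1], [2] we keep the ideas of testing against a strictly feasible point and of telescoping the dual update. Other recent analyses use exponential Lyapunov functions [6], [7]. However, they concern different algorithms and give violations of order $\sqrt T\log T$.

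Bandits with knapsacks were introduced in [8] and extended to concave rewards in [9]. The scaled comparator and the summation of confidence radii used below are standard in that line of work. The approach of [1] has also been applied to fairness constraints [10], [11]. Our concavity step is a condensed form of [1, Eqs. (42), (49)].

In offline optimization, the extrapolated primal-dual iteration was analyzed by Chambolle and Pock [12]. He and Yuan [13] showed that it is a proximal point method in a modified inner product, and Lu and Yang [14] used this view to give a very short convergence proof. Our inner product, the computation in Lemma 1 and its telescoping come from these works. The one-slot delay is absorbed as in [3]. What we add is the application of this geometry to OPS, the largest-norm argument that replaces the drift analysis, and a direct treatment of the confidence bound.

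## III. System Model and Problem Formulation

There are $M$ machines with price vector $p\in[0,1]^M$, and one job with budget $B>0$ and utility $f$. In slot $t=1,\dots,T$, the scheduler selects $\tilde x_t\in\{0,1\}^M$, pays $p\cdot\tilde x_t$, and observes the service rate $\theta_t^i$ of each selected machine $i$. The completed work is $X=\sum_{t}\theta_t\cdot\tilde x_t$. We write $|\cdot|$ for the Euclidean norm and $[y]_+=\max\{y,0\}$.

**Assumption 1.** *The vectors $\theta_t\in[0,1]^M$ are i.i.d. with mean $\theta$. The function $f:[0,M]\to[0,\infty)$ is concave, nondecreasing and $\pi$-Lipschitz.*

This is the stochastic bandit model of [1], where monotonicity and nonnegativity of $f$ are used in Lemma 6. At a point where $f$ is not differentiable, $f'$ denotes any supergradient in $[0,\pi]$.

Let $x_1^*,\dots,x_T^*\in\{0,1\}^M$ maximize $X^*=\sum_t\theta\cdot x_t^*$ subject to $\sum_t p\cdot x_t^*\le B$. With $OPT=Tf(X^*/T)$, the performance metrics are

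$$\mathrm{Reg}_T=OPT-Tf(X/T),\qquad \mathrm{Fit}_T=\sum_{t=1}^Tp\cdot\tilde x_t-B .$$

## IV. Online Optimization for a Single Job

Fix $\delta\in(0,1)$ and let $\rho=B/(MT)$. Throughout, the parameters are those of [1]:

$$\gamma=\ln\frac{MT}{\delta},\qquad \mu=\frac{\sqrt T}{M},\qquad \alpha=\frac1{2\sqrt T},\qquad \epsilon=\frac{8}{\rho^2T}.$$

### A. Estimating the Service Rates

Suppose that machine $i$ has been used $n$ times before slot $t$, and that its observed rates sum to $S_n$. Its estimate $\hat\theta_t^i$, defined in [1, Eqs. (12)–(14)], equals

$$U_n=\min\Big\{1,\ \frac{S_n+2\sqrt{\gamma S_n}+2\gamma}{n+1}\Big\}.$$

### B. The Primal-Dual Algorithm

Let $\Omega=[0,1]^M$, $\beta=(1-\epsilon)B/T$ and $g(x)=p\cdot x-\beta$. Starting from $\lambda_0=0$ and any $x_0\in\Omega$, OPS computes

$$\lambda_{t+1}=\big[\lambda_t+2\mu g(x_t)-\mu g(x_{t-1})\big]_+,\tag{1}$$

$$x_{t+1}=\Pi_\Omega\big(x_t+\alpha(\sigma_t-\lambda_{t+1}p)\big),\tag{2}$$

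where $\Pi_\Omega$ is the Euclidean projection and

$$a_t=\frac1t\sum_{\tau=1}^t\hat\theta_\tau\cdot x_\tau,\qquad \sigma_t=f'(a_t)\,\hat\theta_t\in[0,\pi]^M .$$

For the initial quantities that [1] leaves undefined, we take $x_{-1}=x_0$, $\sigma_0=0$ and $a_0=0$. Thus $\lambda_1=\mu[g(x_0)]_+$.

In slot $t$, each machine $i$ is selected independently with probability $x_t^i$. OPS launches the selected tasks one at a time and exits if the next one would bring its total cost to $B$ or more. We call the same process without this exit test the *free run*. The two agree until OPS exits.

### C. Main Results

The following is the theorem of [1]. The $O$-notation refers to growing $T$, with $M,\rho,\pi,\delta$ fixed.

**Theorem 1** ([1, Theorem 2]). *With probability at least $1-\delta$, if OPS has run $T$ slots, then*

$$\mathrm{Fit}_T\le\ln\frac1\delta\,\sqrt B+O(1),$$

$$\mathrm{Reg}_T\le O\Big(M\pi\sqrt{T\ln\frac{MT}\delta}\Big)+2\pi\ln\frac{MT}{\delta}+\epsilon\,OPT .$$

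As in [1], the analysis is carried out on the free run. We prove an explicit statement that holds for all values of the parameters.

**Theorem 2.** *Let $\ell=\ln\frac4{3\delta}$ and $T_0=\max\{16/\rho^2,\pi^2\}$. With probability at least $1-\delta$, the free run satisfies both*

$$\mathrm{Fit}_T\le\sqrt{2\ell B}+\ell/2+MT_0\,\mathbf 1\{T<T_0\},\tag{3}$$

$$\mathrm{Reg}_T\le12M\pi\sqrt{\gamma T}+\big(1+\pi^2/2\big)M\sqrt T+\epsilon\,OPT.\tag{4}$$

Theorem 1 follows, since a run of OPS that lasts $T$ slots is a free run. The regret bound is immediate from (4). For $\delta\le1/10$ we have $\sqrt{2\ell}\le\ln(1/\delta)$, so (3) gives the fit bound with no help from the exit test. For larger $\delta$, (3) has the coefficient $\sqrt{2\ell}<2.3$ in place of $\ln(1/\delta)$. In that range we obtain the stated coefficient only for OPS itself, whose exit test keeps the cost below $B$.

We now prove Theorem 2. Lemmas 1–3 hold on every sample path, and probability enters only afterwards.

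#### 1) One Inequality for Both Metrics

On $\mathbb R^M\times\mathbb R$, define

$$\langle(x,\lambda),(x',\lambda')\rangle=\frac{x\cdot x'}{\alpha}+\frac{\lambda\lambda'}{\mu}-\lambda\,p\cdot x'-\lambda'\,p\cdot x,$$

and let $\|z\|^2=\langle z,z\rangle$. Since $1/\alpha=2\sqrt T$ and $\mu(p\cdot x)^2\le\sqrt T|x|^2$, completing the square gives

$$\|(x,\lambda)\|^2\ \ge\ \sqrt T\,|x|^2+\mu\,(\lambda/\mu-p\cdot x)^2.\tag{5}$$

In particular, this is an inner product. Put $z_t=(x_t,\lambda_{t+1})$ for $0\le t\le T+1$.

**Lemma 1.** *For every $u\in\Omega$ and $1\le t\le T+1$,*

$$\big\langle z_t-z_{t-1},\ z_t-(u,0)\big\rangle\ \le\ \sigma_{t-1}\cdot(x_t-u)+\lambda_{t+1}\,g(u).$$

*Proof.* Let $\Delta=x_t-x_{t-1}$, so that $2g(x_t)-g(x_{t-1})=g(x_t)+p\cdot\Delta$. The optimality conditions of the projections (2) and (1) give

$$\frac{\Delta\cdot(x_t-u)}{\alpha}\le(\sigma_{t-1}-\lambda_tp)\cdot(x_t-u),\qquad
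\frac{(\lambda_{t+1}-\lambda_t)\lambda_{t+1}}{\mu}=\lambda_{t+1}\big(g(x_t)+p\cdot\Delta\big).$$

Add these, and subtract $(\lambda_{t+1}-\lambda_t)\,p\cdot(x_t-u)+\lambda_{t+1}\,p\cdot\Delta$ from both sides. The left side becomes the inner product. On the right, $\lambda_t$ cancels and the coefficient of $\lambda_{t+1}$ is $g(x_t)-p\cdot(x_t-u)=g(u)$. □

To control the spending, we use Lemma 1 at a single time.

**Lemma 2.** *If $T\ge T_0$, then $\sum_{\tau=1}^tg(x_\tau)\le\epsilon B$ for all $t\le T$.*

*Proof.* If $\rho\ge1$, then $g\le M-\beta\le\epsilon B/T$ on $\Omega$, and we are done. So let $\rho<1$. The hypothesis gives $\beta\ge\rho M/2$ and $\pi\le\sqrt T$.

Choose $k\in\{0,\dots,T\}$ to maximize $\|z_k\|$. If $k\ge1$, the Cauchy–Schwarz inequality and Lemma 1 with $u=0$ give

$$0\le\langle z_k-z_{k-1},z_k\rangle\le\pi M-\beta\lambda_{k+1},$$

so $\lambda_{k+1}/\mu\le2M/\rho$. This also holds if $k=0$, because $\lambda_1/\mu\le M$.

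Let $q_t=\lambda_{t+1}/\mu-p\cdot x_t$. By (5) and the choice of $k$, for $0\le t\le T$,

$$q_t^2\le\frac{\|z_k\|^2}{\mu}\le\frac{M}{\alpha\mu}+\frac{\lambda_{k+1}^2}{\mu^2}\le2M^2+\frac{4M^2}{\rho^2}\le\Big(\frac{3M}{\rho}\Big)^2 .$$

By (1), $g(x_\tau)\le q_\tau-q_{\tau-1}$. Hence the sum is at most $q_t-q_0\le6M/\rho<8M/\rho=\epsilon B$. □

To control the utility, we sum Lemma 1 over time.

**Lemma 3.** *Let $u\in\Omega$ satisfy $g(u)\le0$. If $\hat\theta_t\ge\theta$ coordinatewise for all $t\le T$, then*

$$Tf(\theta\cdot u)-Tf(a_T)\ \le\ \sum_{t=1}^T\sigma_t\cdot(u-x_t)\ \le\ \big(1+\pi^2/2\big)M\sqrt T .$$

*Proof.* Bounding $f$ by its tangent at $a_t$ gives

$$(t-1)f(a_{t-1})+f(\theta\cdot u)-tf(a_t)\le f'(a_t)\big(\theta\cdot u-\hat\theta_t\cdot x_t\big)\le\sigma_t\cdot(u-x_t).$$

Summing over $t$ proves the first inequality.

For the second, let $D_t=\frac12\|z_t-(u,0)\|^2$. At time $t+1$, the left side of Lemma 1 equals $D_{t+1}-D_t+\frac12\|z_{t+1}-z_t\|^2$. Using $g(u)\le0$ and (5), we obtain

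$$\sigma_t\cdot(u-x_t)+D_{t+1}-D_t\le\sigma_t\cdot(x_{t+1}-x_t)-\frac{\sqrt T}2|x_{t+1}-x_t|^2\le\frac{|\sigma_t|^2}{2\sqrt T}.$$

Since $\sigma_0=0$, summing over $t=0,\dots,T$ gives the bound $D_0+\pi^2M\sqrt T/2$. Finally,

$$2D_0=\frac{|x_0-u|^2}{\alpha}+\lambda_1\Big(\frac{\lambda_1}\mu-2p\cdot(x_0-u)\Big)\le2M\sqrt T,$$

because either $\lambda_1=0$ or $0<\lambda_1/\mu=g(x_0)\le p\cdot(x_0-u)$. □

#### 2) Bandit Analysis

We use two textbook facts. Let $Y_1,Y_2,\dots\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and put $Z_n=\sum_{k\le n}Y_k$ and $A_n=\sum_{k\le n}\mathbb E[Y_k\mid\mathcal F_{k-1}]$.

- **(H)** Each of $Z_n-A_n$ and $A_n-Z_n$ exceeds $\sqrt{\gamma n}$ with probability at most $e^{-2\gamma}$. This is the martingale form of Hoeffding's inequality [15].
- **(C)** For every real $s$, the process $\exp(sZ_n-(e^s-1)A_n)$ is a supermartingale starting at $1$. This is Chernoff's estimate, and it follows from $e^{sy}\le1+(e^s-1)y$ on $[0,1]$.

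**Lemma 4.** *Let $T\ge24$. With probability at least $1-\delta/4$, we have $\hat\theta_t\ge\theta$ for all $t\le T$, and $Ta_T-X\le12M\sqrt{\gamma T}$.*

*Proof.* Fix a machine $i$ and write $\nu=\theta^i$. A machine is selected before its current rate is seen. Its successive observations, continued by fresh samples after the last one, are therefore i.i.d. with mean $\nu$. This defines $S_n$ and $U_n$ for all $n$.

We first show that $\Pr[U_n<\nu]\le e^{1-2\gamma}$. Put $m=(n+1)\nu$. The event is empty if $m\le2\gamma$. Otherwise it is the event $S_n<c$, where $c>0$ solves $c+2\sqrt{\gamma c}+2\gamma=m$. With $s=2\sqrt{\gamma/c}$, we have $m=c(1+s+s^2/2)\le ce^s$. Applying (C) at $-s$ and Markov's inequality, we get

$$\Pr[S_n<c]\le e^{sc-(1-e^{-s})n\nu}\le e^{1+sc-(1-e^{-s})m}\le e^{1+sc+c-m}=e^{1-2\gamma}.$$

Now consider the conditions

$$U_{n-1}\ge\nu,\quad|S_n-n\nu|\le\sqrt{\gamma n}\qquad\text{for all machines and }1\le n\le T,\tag{6}$$

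$$\sum_{t=1}^T\hat\theta_t\cdot(x_t-\tilde x_t)\le\sqrt{\gamma MT}.\tag{7}$$

Apply (H) to each $S_n$ and to the $MT$ variables $\hat\theta_t^i\tilde x_t^i$. The probability that some condition fails is at most $((e+2)MT+1)e^{-2\gamma}\le6\delta^2/(MT)\le\delta/4$.

Suppose that all of them hold. Then $\hat\theta_t\ge\theta$ for all $t\le T$. Moreover, $U_n\le\nu+5w$ for $n<T$, where $w=\sqrt{\gamma/(n+1)}$. This is trivial if $w\ge1$, and otherwise (6) and $S_n\le n$ give $U_n\le(\nu+w)+2w+2w^2$. If machine $i$ is used $N$ times in all, it follows that

$$\sum_{t=1}^T(\hat\theta_t^i-\theta_t^i)\,\tilde x_t^i=\sum_{n=0}^{N-1}(U_n-\nu)+(N\nu-S_N)\le10\sqrt{\gamma T}+\sqrt{\gamma T}.$$

Summing over the machines and adding (7) bounds $Ta_T-X$ as claimed. □

*Proof of Theorem 2.* We show that (4) fails with probability at most $\delta/4$, and (3) with probability at most $3\delta/4$.

*Regret.* We always have $\mathrm{Reg}_T\le\min\{OPT,\pi MT\}$, which implies (4) if $\epsilon>1$ or $T<24$. Otherwise, let $u=\frac{1-\epsilon}{T}\sum_tx_t^*\in\Omega$. Then $g(u)\le0$, and $Tf(\theta\cdot u)\ge(1-\epsilon)OPT$ by concavity and $f(0)\ge0$. Therefore

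$$\mathrm{Reg}_T\le\epsilon\,OPT+\big(Tf(\theta\cdot u)-Tf(a_T)\big)+\pi\,[Ta_T-X]_+ ,$$

and Lemmas 3 and 4 give (4).

*Fit.* If $T<T_0$, then $\mathrm{Fit}_T\le MT_0$. So let $T\ge T_0$, and put

$$C_t=\sum_{\tau\le t}p\cdot x_\tau,\qquad\tilde C_t=\sum_{\tau\le t}p\cdot\tilde x_\tau,\qquad r=\sqrt{2\ell/B}.$$

Apply (C) to the variables $p^i\tilde x_t^i$ with $e^s=1+r$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}=1-3\delta/4$,

$$\tilde C_t\ln(1+r)\le rC_t+\ell\qquad\text{for all }t\le T.\tag{8}$$

Lemma 2 gives $C_T\le\beta T+\epsilon B=B$. Since $\ln(1+r)\ge2r/(2+r)$,

$$\tilde C_T\le(rB+\ell)\Big(\frac1r+\frac12\Big)=B+\sqrt{2\ell B}+\frac\ell2,$$

which is (3). □

This completes the proof of Theorems 1 and 2. The same estimates also remove the proviso that OPS runs for all $T$ slots.

**Corollary 1.** *Let $T\ge T_0$. With probability at least $1-\delta$, the regret of OPS, whether or not it exits early, is at most the right side of (4) plus $\pi M+\pi\sqrt{8\ell MT/\rho}$.*

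*Proof.* Work on the event that the free run satisfies (4) and (8). If OPS exits in slot $t$, then $\tilde C_t\ge B$. By (8) and $\ln(1+r)\ge r-r^2/2$, we get $C_t\ge B-\sqrt{2\ell B}$. Lemma 2 gives $C_t\le B-\beta(T-t)$. Hence $T-t\le\sqrt{2\ell B}/\beta\le\sqrt{8\ell T/(\rho M)}$. OPS loses at most $M(T-t+1)$ units of work relative to the free run, each worth at most $\pi$. □

**Discussion:** The explicit bounds are no weaker than those reached in the original argument. For the free run, that argument ends with $\mathrm{Fit}_T\le\gamma\sqrt B+\gamma^2+\gamma$ [1, Eq. (54)]. This exceeds (3) for every $\delta$ once $T\ge\max\{T_0,8\}$, and a large horizon is also assumed implicitly in [1, Eq. (39)]. The middle term of (4) appears in [1, Lemma 5] in the larger form $(3+\pi^2)M\sqrt T/2$.

Some such term is necessary, so the $O$-bound in Theorem 1 cannot be uniform in $\pi$. To see this, take $M=1$, $p=1/2$, $B=T$, $\theta_t\equiv1$, $x_0=0$ and $f(y)=y/\sqrt T$. Then $x_t\le\alpha\pi t\le1/2$, so the regret exceeds $\sqrt T/3$ with probability tending to one. A bound uniform in $\pi$ would be $O(\sqrt{\ln T})$.

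## V. Conclusion and Future Works

Both guarantees for OPS rest on a single inequality in the Chambolle–Pock inner product, summed over time for the regret and evaluated at the largest iterate for the fit. The rest is concavity and elementary concentration. We have not treated the separate multi-job algorithm of [1, Section V]. It would be interesting to know whether the same inequality gives sublinear regret there when jobs have different arrival times and deadlines.
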